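\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\UU}{\mathbb U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Necessary and Sufficient Maximum Principle for Partially Observed Jump-Diffusions with Counting-Process Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
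This paper characterizes the optimal controls of a jump-diffusion that is seen only through finitely many counting processes with state-dependent intensities. For this model, Xiong and Yang obtained a conditional stationarity relation, which is necessary for optimality but not sufficient. We prove that a control is globally optimal if and only if it minimizes the conditional Hamiltonian and its adjoint field satisfies a consistency inequality between observation histories with nearby filters. No convexity is assumed, and the control may enter the diffusion and jump coefficients. Sufficiency is proved when the intensities identify the state and the hidden jumps can reach every region. Under these two hypotheses, the law of the filter is shown to have full support in the space of probability measures, whatever the control. An example shows that neither hypothesis, and neither half of the criterion, can be omitted.
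\end{abstract}

\noindent\textbf{Keywords:} Stochastic maximum principle; sufficient conditions; partial observation; jump-diffusions; counting processes; support of the filter.

\section{Introduction}

Transaction records, photon counts and spike trains reveal a hidden state through the times and types of random events. When the state is controlled, the maximum principle turns the search for an optimal policy into a forward--backward system. The likelihood of the observations depends on the controlled state, however, so even linear dynamics and quadratic costs do not guarantee a convex problem. A solution of the forward--backward system is therefore only a candidate, and one needs a way to decide whether it is optimal.

The difficulty is that the maximum principle tests a control only at the conditional laws which that control produces, whereas a competitor produces different ones. With counting observations, the filter is a function of finitely many arrival times. Its possible values thus form a countable union of finite-parameter families in an infinite-dimensional space. We show that hidden jumps can nevertheless make this set dense, and that density leads to a converse of the maximum principle.

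Necessary conditions on nonconvex control domains go back to \citet{peng} for diffusions and to \citet{tangli} for systems with jumps. \citet{mmt} recently showed that, for fully observed systems with predictable controls, the jump term must involve the random cost field of the optimal control and not only its Taylor expansion. Under partial observation, \citet{bensoussan} used the adjoint of the Zakai equation, \citet{tang} used finite-dimensional adjoint processes, and \citet{zhengshi} treated progressive controls with Brownian and jump observations. Sufficient versions, such as that of \citet{baghery}, rely on convexity.

In the separated formulation, the value function is a lower envelope of linear functions of the conditional law \citep{smallwood}. For observations at fixed times, \citet{bayer} identify the adjoint of an optimal control with one of these linear majorants. Verification theorems \citep{bandini,confortola} give sufficient conditions, but they start from a solution of the Bellman equation. For diffusion observations, \citet{chaleyat} proved a support theorem of Stroock--Varadhan type for the filter.

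The work closest to this paper is \citet{xy}, which uses the observation model of \citet{zeng}. Its main result, Theorem~11, states that the conditional Hamiltonian is stationary at an interior optimal control, for a scalar state and a convex control set. \citet{xy2} obtain a necessary condition for McKean--Vlasov systems with controlled and possibly vanishing intensities, again on a convex control set. We know of no earlier converse for such models that avoids convexity.

In this paper we prove such a converse. There are three results.
\begin{enumerate}
\item If the intensities identify the state and the hidden jumps can reach every region, then under every control the filter lies in any given nonempty open set of probability measures with positive probability (Lemma~\ref{lem:support}). For a scalar state, two observation channels are enough.
\item Under the same hypotheses, global optimality is equivalent to the conditional minimum condition together with a local consistency inequality (Theorem~\ref{th:main}). Both are expressed through the filter and the adjoint field of the candidate alone. The state is multidimensional and the control set is arbitrary.
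\item The minimum condition by itself is not sufficient, and the equivalence fails if either hypothesis is dropped (Section~\ref{sub:example}).
\end{enumerate}

The necessity proof follows the adjoint-field method of the papers above, and the main contribution is sufficiency. Its proof borrows three ideas. The first is that semiconcavity singles out the correct generalized solution of a Hamilton--Jacobi equation \citep[see][]{cannarsa}. The second is the passage from local to global incentive constraints along segments \citep{carroll}. The third is the differentiability of a concave function at a randomly perturbed point, as in \citet{aronszajn}.

Section~2 sets up the model, and Section~3 proves the support theorem and the maximum principle. Section~4 contains the examples and Section~5 some closing comments. Two technical lemmas are proved in Appendix~A.

\section{Problem formulation and preliminaries}

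\subsection{Problem formulation}

Fix $T>0$, a standard Borel space $\UU$ of control values, and a $\sigma$-finite measure $\nu$ on a Polish space $\mathcal E$. The hidden state takes values in $\RR^d$ and satisfies
\begin{equation}\label{eq:state}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t+\int_{\mathcal E}\eta(t,X_{t-},u_t,\zeta)\,\tilde N(d\zeta,dt),\qquad X_0\sim\mu_0 .
\end{equation}
Here $W$ is a Brownian motion and $\tilde N$ is a compensated Poisson random measure with intensity $\nu(d\zeta)dt$. The controller observes counting processes $Y_1,\dots,Y_n$ with intensities $\lambda_k(t,X_{t-})$.

We identify an observation path $y$ with its finite set of points $(t_i,k_i)$, where the $t_i\in(0,T]$ are the distinct arrival times and the $k_i$ are their types. An admissible control is a Borel map $(t,y)\mapsto u_t(y)\in\UU$ that depends only on the points strictly before $t$. The set of these controls is $\Uad$. A control is optimal if it minimizes
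\[
J(u)=\EE^{\PP^u}\Big[\Phi(X_T)+\int_0^T f(t,X_t,u_t)\,dt\Big]
\]
over $\Uad$, where $\PP^u$ is the physical measure constructed in Section~\ref{sub:ref}.

Let $C^j_p$ be the space of $C^j$ functions on $\RR^d$ with
\[
\|\varphi\|_{j,p}:=\sum_{i=0}^j\sup_x\frac{|D^i\varphi(x)|}{(1+|x|)^p}<\infty .
\]
We call a family of functions \emph{regular in $C^j_p$} if it is bounded there and its derivatives of order $j$ are equicontinuous at every point. By the Arzel\`a--Ascoli theorem, such a family is relatively compact in $C^j_{p+1}$.

Set $\kappa=1$ if neither $\sigma$ nor $\eta$ depends on the control, and $\kappa=2$ otherwise.

\begin{assumption}\label{A1}
The law $\mu_0$ has moments of all orders. The functions $b,\sigma,\eta,\lambda_k,f,\Phi$ are Borel and of class $C^\kappa$ in $x$. There are $K,m\ge0$ and $\ell\in\bigcap_{2\le p<\infty}L^p(\nu)$ such that the following hold for all $t$, $x$, $\zeta$ and $a\in\UU$.
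\begin{enumerate}
\item $|b|+|\sigma|\le K(1+|x|)$ and $|\eta|\le\ell(\zeta)(1+|x|)$. For $1\le i\le\kappa$, $|D^ib|+|D^i\sigma|\le K$ and $|D^i\eta|\le\ell(\zeta)$.
\item $\lambda_k>0$, and $\|\lambda_k(t,\cdot)\|_{\kappa,0}+\|f(t,\cdot,a)\|_{\kappa,m}+\|\Phi\|_{\kappa,m}\le K$.
\item For each $\zeta$, the derivatives of order $\kappa$ of all the data are continuous in $x$, uniformly in $(t,a)$.
\end{enumerate}
\end{assumption}

The next two assumptions are needed only for the support theorem and for sufficiency.

\begin{assumption}\label{A2}
For every open ball $B$ and every $x\notin\bar B$,
\[
\inf_{t,a}\ \nu\{\zeta:x+\eta(t,x,a,\zeta)\in B\}>0 .
\]
\end{assumption}

\begin{assumption}\label{A3}
The intensities have the form $\lambda_k(t,x)=\Lambda(t)p_k(x)$ with $\Lambda>0$. For every open ball $B$ there is a monomial $\psi=\prod_kp_k^{\alpha_k}$, with integers $\alpha_k\ge0$, such that $\sup_{B^c}\psi<\sup_B\psi$.
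\end{assumption}

\begin{remark}\label{rem:id}
Assumption~\ref{A2} holds if $\eta=\zeta$ and $\nu$ has full support in $\RR^d$, for instance for Gaussian jumps. When $\sum_kp_k=1$, the second part of Assumption~\ref{A3} follows from the identifiability condition
\begin{equation}\label{eq:id}
\inf_{x:\,|x-z|\ge\ep}\ \sum_k|p_k(x)-p_k(z)|>0\qquad\text{for all }z\in\RR^d,\ \ep>0 .
\end{equation}
Indeed, let $z$ be the centre of $B$. Pinsker's inequality gives $\gamma>0$ with $\sum_kp_k(z)\log(p_k(x)/p_k(z))\le-\gamma$ on $B^c$. Take $\alpha_k=\lceil Np_k(z)\rceil$. Then $\psi(x)/\psi(z)\le e^{-N\gamma}/\prod_kp_k(z)$ on $B^c$, and this bound is less than one for large $N$. For $d=1$ and $n=2$, any strictly monotone $p_1$ satisfies \eqref{eq:id}.
\end{remark}

\subsection{Reference-measure formulation}\label{sub:ref}

Under the reference measure $\QQ$, the $Y_k$ are unit-rate Poisson processes, and $X_0,W,\tilde N,Y_1,\dots,Y_n$ are independent. For $u\in\Uad$, solve \eqref{eq:state} and set $d\PP^u=M_T\,d\QQ$, where
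\[
M_t=\exp\Big(\int_0^t\sum_k\big(1-\lambda_k(r,X_r)\big)dr\Big)\prod_{t_i\le t}\lambda_{k_i}(t_i,X_{t_i-}).
\]
Each $\PP^u$ is equivalent to $\QQ$. From now on, $\EE$ and ``almost surely'' refer to $\QQ$, and $\QQ$ also denotes the reference law of the observation path. For a function $F$ of this path we put
\[
\EE_sF(y)=\int F(y_{\le s}\cup y'_{>s})\,\QQ(dy').
\]
This is a version of $\EE[F\mid\mathcal F^Y_s]$ that is defined for every history up to time $s$.

For a Borel function $c:[0,T]\to\UU$, let $X^{s,x}$ solve \eqref{eq:state} with control $c$, starting from $x$ at time $s$. The usual moment estimates \citep{kunita} give, uniformly in $c$,
\begin{equation}\label{eq:mom}
\EE\sup_{s\le r\le t}|X^{s,x}_r-x|^p\le C_p(t-s)(1+|x|)^p,\qquad p\ge2 .
\end{equation}
Define the positive kernels
\[
P^c_{s,t}\varphi(x)=\EE\big[e^{Z_t}\varphi(X^{s,x}_t)\big],\qquad Z_t=\int_s^t\sum_k\big(1-\lambda_k(r,X^{s,x}_r)\big)dr .
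\]
Given $u\in\Uad$ and a path $y$ whose points in $(s,t]$ are $(t_1,k_1),\dots,(t_j,k_j)$, in increasing order, put $c=u_\cdot(y)$ and
\begin{equation}\label{eq:S}
S^u_{s,t}=P^c_{s,t_1}\,\lambda_{k_1}(t_1,\cdot)\,P^c_{t_1,t_2}\cdots\lambda_{k_j}(t_j,\cdot)\,P^c_{t_j,t},
\end{equation}
where the intensities act by multiplication. These kernels are jointly measurable in $(s,t,x,y)$, and $S^u_{s,r}S^u_{r,t}=S^u_{s,t}$. They act on measures by $\ip{\mu S}{\varphi}=\ip{\mu}{S\varphi}$.

Write $f^u_t=f(t,\cdot,u_t)$. Conditioning on $Y$ shows that the unnormalized filter, the filter and the cost are
\[
\rho^u_t=\mu_0S^u_{0,t},\qquad \Pi^u_t=\frac{\rho^u_t}{\ip{\rho^u_t}{1}},\qquad
J(u)=\EE\Big[\ip{\rho^u_T}{\Phi}+\int_0^T\ip{\rho^u_t}{f^u_t}dt\Big].
\]

Let $q=m+3$. Let $\cM$ be the cone of finite nonnegative measures with finite $q$th moment, and let $\cP\subset\cM$ consist of the probability measures. On differences of such measures we use the norm
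\[
\|\mu\|=\sup\{\ip{\mu}{\varphi}:\|\varphi\|_{1,q}\le1\}.
\]
On $\cM$ it is comparable to $\int(1+|x|)^qd\mu$, and on $\cP$ it induces the $q$-Wasserstein topology. In particular, $\cP$ is separable and the finitely supported measures are dense in it.

Below, $C$ is a constant and $\omega$ is a bounded nondecreasing function with $\omega(0+)=0$. We write $n_{s,t}$ for the number of points in $(s,t]$, and $\Theta_{s,t}$ for a quantity of the form $C^{1+n_{s,t}}$. The values of $C$, $\omega$ and $\Theta$ may change between lines. Since $n_{s,t}$ is Poisson distributed,
\begin{equation}\label{eq:Theta}
\EE_s\Theta_{s,t}\le C,\qquad \EE_s\big[\Theta_{s,t}\mathbf 1_{\{n_{s,t}\ge1\}}\big]\le C(t-s).
\end{equation}

\section{Stochastic maximum principle}

Assumption~\ref{A1} is in force throughout this section. The generator of the state is
\[
\mathcal L^a_t\varphi=b\cdot D\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\varphi)+\int_{\mathcal E}\big[\varphi(x+\eta)-\varphi(x)-\eta\cdot D\varphi(x)\big]\nu(d\zeta),
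\]
with coefficients evaluated at $(t,x,a)$. Only its control-dependent part enters the Hamiltonian. We therefore put $L^a_t=\mathcal L^a_t$ if $\kappa=2$, and $L^a_t=b(t,\cdot,a)\cdot D$ if $\kappa=1$.

We begin with the properties of the kernels, which are proved in Appendix~A.

\begin{lemma}\label{lem:kernel}
Let $p\ge0$. The following statements hold uniformly in the controls, the path and $s\le t$.
\begin{enumerate}
\item $\|S^u_{s,t}\varphi\|_{j,p}\le\Theta_{s,t}\|\varphi\|_{j,p}$ for $0\le j\le\kappa$. If $\varphi$ ranges over a regular family in $C^\kappa_p$ and $n_{s,t}$ stays bounded, then the functions $S^u_{s,t}\varphi$ form a regular family in $C^\kappa_p$.
\item $\|P^c_{s,t}\varphi-\varphi\|_{0,p+1}\le\omega(t-s)$ for all $\varphi$ in a given regular family in $C^0_p$.
\item The operators $L^a_t:C^\kappa_p\to C^0_{p+2}$ are uniformly bounded, and the images of a regular family under all of them form a regular family. For $\varphi\in C^\kappa_p$ and $u,w\in\Uad$,
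\begin{equation}\label{eq:duhamel}
S^w_{s,t}\varphi-S^u_{s,t}\varphi=\int_s^tS^w_{s,r}\big(L^{w_r}_r-L^{u_r}_r\big)S^u_{r,t}\varphi\,dr .
\end{equation}
\item Suppose that Assumption~\ref{A2} holds. For every open ball $B$ and $x\notin\bar B$, there are $c_0>0$ and a continuous $\chi$ with $0\le\chi\le\mathbf 1_B$ such that $P^c_{s,t}\chi(x)\ge c_0(t-s)$ whenever $t-s\le c_0$.
\end{enumerate}
\end{lemma}

Fix $u\in\Uad$, not necessarily optimal, and write $\rho=\rho^u$ and $\Pi=\Pi^u$. The next lemma is the support theorem. The idea of its proof is that a burst of observations pointing to $z$ has two explanations: either the state has just jumped to a point near $z$, or it has not moved and the burst is a coincidence. The length of the quiet period before the burst sets the odds between the two. This allows us to add atoms to the filter one at a time, with prescribed weights.

\begin{lemma}\label{lem:support}
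Let Assumptions~\ref{A1}--\ref{A3} hold. For every $t\in(0,T]$ and every nonempty open set $O\subset\cP$, we have $\QQ(\Pi_t\in O)>0$.
\end{lemma}

\begin{proof}
It suffices to show that every finitely supported $\pi\in\cP$ belongs to the support of the law of $\Pi_t$, for all $t\in(0,T]$. We use induction on the number of atoms. Constants may depend on $\pi$.

\emph{Step 1: bursts.} Fix a history up to a time $r<t$, a positive multiple $\mu$ of $\rho_r$, a monomial $\Psi=\prod_kp_k^{\alpha_k}$ and $\ep>0$. For $r'\in(r,t)$, consider the continuations with exactly $\alpha_k$ points of each type $k$ in $(r,r']$ and no point in $(r',t]$. They have positive conditional probability.

On these continuations, $S^u_{r,r'}$ is a scalar multiple of a product of a fixed number of multiplications by the $p_k$ and of kernels $P^c$ over subintervals of $[r,r']$. Each factor is bounded for $\|\cdot\|$ by Lemma~\ref{lem:kernel}(1). Lemma~\ref{lem:kernel}(2), applied to the unit ball of $C^1_q$, gives
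\[
\|\mu'P^c_{r_1,r_2}-\mu'\|\le\omega(r_2-r_1)\int(1+|x|)^{q+1}d\mu',\qquad \mu'\in\cM .
\]
The measures $\mu$ and $\pi$ have moments of all orders. Hence, for $r'$ close to $r$, a positive multiple of $\rho_{r'}$ lies within $\ep$ of $\Psi\mu$. A positive multiple of $\rho_t$ then lies within $C(\ep+\|\Psi\mu-\pi\|+\omega(t-r))$ of $\pi$.

Normalization is continuous at $\pi$. Also, an event has positive probability if its conditional probability is positive on a non-null set of histories. It therefore suffices to prove the following claim, with $C$ independent of $\ep$.

\begin{quote}
For every small $\ep>0$ there are $s\in(t-\ep,t)$ and a set of histories up to $s$, of positive probability, with this property. For each history in the set one can choose $r\in[s,t)$ and a monomial $\Psi$ such that, if no point falls in $(s,r]$, a positive multiple of $\Psi\rho_r$ lies within $C\ep$ of $\pi$.
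\end{quote}

Write $\pi=\pi_0\delta_z+\sum_{i=1}^l\pi_i\delta_{x_i}$, with distinct atoms and positive weights. Let $\ep<\min(1,t)$ satisfy $|x_i-z|>2\ep$ for all $i$, and let $B$ be the open ball of radius $\ep$ about $z$. Take $\psi$ from Assumption~\ref{A3}, and rescale it so that $\sup\psi=1$. Define $\theta\in(0,1)$ by $\theta^2=\sup_{B^c}\psi$, and choose an open ball $B'\subset B$ on which $\psi\ge\theta$. We shall use $\Psi=\psi^N$ with $N$ large.

\emph{Step 2: one atom.} Let $l=0$. Take any $s\in(t-\ep,t)$ and the history without points. Choose $x$ in the support of $\rho_s$, and shrink $B'$ so that $x\notin\bar B'$. Apply Lemma~\ref{lem:kernel}(4) to $x$ and $B'$. For $r>s$ close to $s$, the continuous function $P^c_{s,r}\chi$ is positive at $x$, so $\rho_r(B')>0$. Therefore
\[
\Big\|\frac{\psi^N\rho_r}{\ip{\rho_r}{\psi^N}}-\delta_z\Big\|\le C\ep+\frac{C\theta^{2N}\|\rho_r\|}{\theta^N\rho_r(B')},
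\]
and the claim follows for large $N$.

\emph{Step 3: adding an atom.} Let $l\ge1$. Label the atoms so that $\beta:=\psi(x_1)=\min_i\psi(x_i)$; then $0<\beta\le\theta^2$. For a deterministic control $c$ and a time $s$, put
\[
\mu_N=\sum_{i=1}^l\pi_i\psi(x_i)^{-N}\delta_{x_i},\qquad \mu_{N,\tau}=\psi^N\cdot\big(\mu_NP^c_{s,s+\tau}\big).
\]
Let $\chi_0$ be a continuous function with values in $[0,1]$ that equals one on $B$ and vanishes where $|x-z|\ge2\ep$. The map $\tau\mapsto\ip{\mu_{N,\tau}}{\chi_0}$ is continuous and vanishes at $\tau=0$. Lemma~\ref{lem:kernel}(4), applied to $x_1$ and $B'$, gives
\[
\ip{\mu_{N,\tau}}{\chi_0}\ge\pi_1c_0(\theta/\beta)^N\tau\qquad\text{for }\tau\le c_0 .
\]
Set $\tau_N=\pi_0(\beta/\theta)^N/(\pi_1c_0)$ and $s=t-2\tau_N$. Then $\tau_N=O(\theta^N)$. For large $N$ and every $c$, the intermediate value theorem gives $\tau=\tau(c)\le\tau_N$ with $\ip{\mu_{N,\tau}}{\chi_0}=\pi_0$. For this $\tau$,
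\begin{equation}\label{eq:newatom}
\|\chi_0\mu_{N,\tau}-\pi_0\delta_z\|\le C\ep .
\end{equation}

We next show that the rest of $\mu_{N,\tau}$ is close to the old atoms. The $O(\cdot)$ terms below may depend on $\ep$, but not on $c$. Let $\|\varphi\|_{1,q}\le1$, let $X^i=X^{s,x_i}_{s+\tau}$, and let $Z^i=O(\tau)$ be the corresponding exponent. Then
\[
\ip{(1-\chi_0)\mu_{N,\tau}}{\varphi}=\sum_{i=1}^l\pi_i\,\EE\Big[e^{Z^i}\big(1-\chi_0(X^i)\big)\Big(\frac{\psi(X^i)}{\psi(x_i)}\Big)^N\varphi(X^i)\Big].
\]
On the event $A_i=\{|X^i-x_i|\le N^{-2}\}$, the integrand equals $\varphi(x_i)+O(1/N)$, because $\log\psi$ is Lipschitz near $x_i$. By \eqref{eq:mom} and Chebyshev's inequality,
\[
\EE\big[(1+|X^i|)^q\mathbf 1_{A_i^c}\big]=O(N^4\tau_N).
\]
In particular, $\QQ(A_i^c)\to0$. Since $(1-\chi_0)\psi^N\le\theta^{2N}$, the contribution of $A_i^c$ is
\[
O\big((\theta^2/\beta)^NN^4\tau_N\big)=O(N^4\theta^N).
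\]
Together with \eqref{eq:newatom}, these bounds allow us to fix $N$ such that $2\tau_N<\ep$ and $\|\mu_{N,\tau(c)}-\pi\|\le C\ep$ for every $c$.

For this $N$, the maps $\mu\mapsto\psi^N\cdot(\mu P^c_{s,s+\tau})$ have a common Lipschitz constant $C_N$. The measure $\mu_N$ has $l$ atoms. By the induction hypothesis at time $s$, a positive multiple of $\rho_s$ lies within $\ep/C_N$ of $\mu_N$ with positive probability. For each such history, let $c$ be the control that $u$ applies if no further point arrives, and take $r=s+\tau(c)$. This proves the claim.
\end{proof}

We now define the adjoint field of $u$ by
\begin{equation}\label{eq:adjoint}
v_t=\EE_t\Big[S^u_{t,T}\Phi+\int_t^TS^u_{t,r}f^u_r\,dr\Big].
\end{equation}
Thus $v_t(y)$ is a function on $\RR^d$. Its value at $x$ is the expected remaining cost when the state is $x$ and the controller continues with $u$ from the history $y_{\le t}$. Formula \eqref{eq:adjoint} is the Feynman--Kac form of the linear adjoint equation
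\[
-dv_t=\Big[\mathcal L^{u_t}_tv_t+f^u_t+\sum_k(\lambda_k-1)\gamma^k_t\Big]dt-\sum_k\gamma^k_t\,d\big(Y_k(t)-t\big),\qquad v_T=\Phi,
\]
but only \eqref{eq:adjoint} will be used. The Hamiltonian and its increment are the random functions on $\RR^d$ given by
\[
H_t(a)=L^a_tv_t+f(t,\cdot,a),\qquad \Delta_t(a)=H_t(a)-H_t(u_t).
\]
The following lemma is also proved in Appendix~A.

\begin{lemma}\label{lem:adjoint}
The family of all $v_t(y)$ is regular in $C^\kappa_m$, so its closure $\cK$ in $C^\kappa_{m+1}$ is compact. The family $\mathcal G$ consisting of $\cK$ and all $\Delta_t(a)(y)$ is regular in $C^0_{m+2}$. For $w\in\Uad$, $s\le t$ and every history up to $s$,
\begin{equation}\label{eq:incr}
\EE_s\Big[\int_s^tS^w_{s,r}f^w_r\,dr+S^w_{s,t}v_t\Big]-v_s=\EE_s\int_s^tS^w_{s,r}\Delta_r(w_r)\,dr .
\end{equation}
\end{lemma}

Lemma~\ref{lem:kernel} and \eqref{eq:Theta} give three estimates that we use repeatedly. For $\mu\in\cM$ and $w\in\Uad$,
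\begin{align}
\|\mu S^w_{s,t}\|&\le\Theta_{s,t}\|\mu\|,\label{eq:E1}\\
\EE_s\sup_{\varphi\in\mathcal G}|\ip{\mu S^w_{s,t}-\mu}{\varphi}|&\le\omega(t-s)\|\mu\|,\label{eq:E2}\\
|\ip{\mu S^w_{s,t}-\mu S^u_{s,t}}{\varphi}|&\le\Theta_{s,t}(t-s)\|\mu\|\,\|\varphi\|_{\kappa,m+1}.\label{eq:E3}
\end{align}
The first also holds for differences of elements of $\cM$.

Our criterion consists of the \emph{minimum condition}
\begin{equation}\label{eq:M}
\ip{\Pi_t}{H_t(u_t)}=\min_{a\in\UU}\ip{\Pi_t}{H_t(a)}\qquad dt\otimes d\QQ\text{-a.e.}\tag{M}
\end{equation}
and the \emph{consistency inequality}
\begin{equation}\label{eq:C}
\ip{\Pi_t(y)}{v_t(y)}\le\ip{\Pi_t(y)}{v_t(y')}.\tag{C}
\end{equation}
The latter says that a controller who has seen $y$ gains nothing by acting as if $y'$ had been seen. We can now state the main theorem.

\begin{theorem}\label{th:main}
Let Assumption~\ref{A1} hold, and let $u\in\Uad$ have filter $\Pi$ and adjoint field $v$. Consider the following statements.
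\begin{enumerate}
\item[(a)] $J(u)\le J(w)$ for every $w\in\Uad$.
\item[(b)] Condition \eqref{eq:M} holds, and for each $t\in(0,T)$ the inequality \eqref{eq:C} holds for $\QQ\otimes\QQ$-almost every $(y,y')$.
\item[(c)] Condition \eqref{eq:M} holds, and for each $t\in(0,T)$ there is $\ep_t>0$ such that \eqref{eq:C} holds for almost every $(y,y')$ with $\|\Pi_t(y)-\Pi_t(y')\|<\ep_t$.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If Assumptions~\ref{A2} and~\ref{A3} also hold, the three statements are equivalent.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Step~1 proves that (a) implies (b), and Steps~2--5 prove that (c) implies (a). We write $h=t-s$.

\emph{Step 1: necessity.} Let $u$ be optimal and $w\in\Uad$. Apply \eqref{eq:incr} on $[0,T]$ to the control that equals $w$ on $(s,t]$ and $u$ elsewhere, and integrate against $\mu_0$. Using \eqref{eq:E2} for both $w$ and $u$, we get
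\[
0\le\EE\int_s^t\ip{\rho_sS^w_{s,r}}{\Delta_r(w_r)}dr\le\EE\int_s^t\ip{\rho_r}{\Delta_r(w_r)}dr+h\,\omega(h).
\]
Summing over a partition of $[0,T]$ and letting its mesh tend to zero gives
\begin{equation}\label{eq:int}
\EE\int_0^T\ip{\rho_r}{\Delta_r(w_r)}dr\ge0 .
\end{equation}
The set of $(r,y,a)$ with $\ip{\rho_r}{\Delta_r(a)}<0$ is Borel. By the Jankov--von Neumann theorem \citep[Theorem~18.1]{kechris}, its projection on $(r,y)$ admits a universally measurable selection of $a$. Extend this selection by $u$ off the projection. Replace it by a Borel version for the image of $dr\otimes d\QQ$ under $(r,y)\mapsto(r,y_{<r})$, and evaluate it at $(r,y_{<r})$. The result is an admissible control. Since $y_{<r}=y_{\le r}$ almost everywhere, this control violates \eqref{eq:int} unless \eqref{eq:M} holds.

Next fix $t$ and $y'$, and let $A$ be the set of paths $y$ for which \eqref{eq:C} fails. It is determined by $y_{\le t}$. Put $w_r(y)=u_r(y'_{\le t}\cup y_{>t})$ if $r>t$ and $y\in A$, and $w=u$ otherwise. Then $w\in\Uad$ and
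\[
0\le J(w)-J(u)=\int_A\ip{\rho_t(y)}{v_t(y')-v_t(y)}\,\QQ(dy).
\]
The integrand is negative, so $\QQ(A)=0$. Fubini's theorem gives (b).

\emph{Step 2: from local to global consistency.} From now on, assume (c) and Assumptions~\ref{A2} and~\ref{A3}. For $t\in(0,T]$, let $\Gamma_t\subset\cP\times\cK$ be the support of the law of $(\Pi_t,v_t)$. Its projection on $\cP$ is closed because $\cK$ is compact. By Lemma~\ref{lem:support}, this projection is all of $\cP$. We claim that
\begin{equation}\label{eq:global}
\ip{\mu}{\varphi}\le\ip{\mu}{\varphi'}\qquad\text{for all }(\mu,\varphi),(\mu',\varphi')\in\Gamma_t .
\end{equation}
For $t=T$ this is trivial, since $v_T=\Phi$. For $t<T$ and $\|\mu-\mu'\|<\ep_t$ it follows from (c), because an open null set does not meet the support.

In general, let $\mu^i=\mu+\frac il(\mu'-\mu)$ for $0\le i\le l$, where $\|\mu'-\mu\|/l<\ep_t$. Choose $\varphi^i$ with $(\mu^i,\varphi^i)\in\Gamma_t$, $\varphi^0=\varphi$ and $\varphi^l=\varphi'$. The affine function $j\mapsto\ip{\mu^j}{\varphi^{i+1}-\varphi^i}$ is nonnegative at $j=i$ and nonpositive at $j=i+1$. It is therefore nonnegative at $j=0$. Summing over $i$ proves \eqref{eq:global}.

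\emph{Step 3: the lower envelope.} For $t\in(0,T]$ and $\mu\in\cM$, define
\begin{align*}
G(t,\mu)&=\inf\{\ip{\mu}{\varphi}:(\mu',\varphi)\in\Gamma_t\text{ for some }\mu'\},\\
\partial G(t,\mu)&=\{\varphi\in\cK:\ip{\cdot}{\varphi}\ge G(t,\cdot)\text{ on }\cM,\ \ip{\mu}{\varphi}=G(t,\mu)\}.
\end{align*}
The function $G(t,\cdot)$ is concave and positively homogeneous, $G(T,\mu)=\ip{\mu}{\Phi}$, and
\begin{equation}\label{eq:Lip}
|G(t,\mu)-G(t,\mu')|\le\sup_{\varphi\in\cK}|\ip{\mu-\mu'}{\varphi}|\le C\|\mu-\mu'\|.
\end{equation}
By Step~2, $\partial G(t,\mu)$ is never empty, and
\begin{equation}\label{eq:super}
v_t\in\partial G(t,\Pi_t)=\partial G(t,\rho_t)\qquad\text{almost surely.}
\end{equation}
For $0<s<t$, formula \eqref{eq:incr} with $w=u$ and \eqref{eq:super} give
\[
G(s,\Pi_s)=\EE_s\Big[\int_s^t\ip{\Pi_sS^u_{s,r}}{f^u_r}dr+G(t,\Pi_sS^u_{s,t})\Big]\qquad\text{almost surely.}
\]
By \eqref{eq:E2} and \eqref{eq:Lip}, the inequality
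\begin{equation}\label{eq:time}
|G(s,\mu)-G(t,\mu)|\le\omega(h)\|\mu\|
\end{equation}
therefore holds almost surely at $\mu=\Pi_s$. By Lemma~\ref{lem:support}, continuity and homogeneity, it holds for all $\mu\in\cM$.

Suppose now that $t_i\to s>0$, that $\sup_{\varphi\in\cK}|\ip{\mu^i-\mu}{\varphi}|\to0$, and that $\varphi^i\in\partial G(t_i,\mu^i)$. By \eqref{eq:Lip} and \eqref{eq:time}, every limit point of $(\varphi^i)$ lies in $\partial G(s,\mu)$. Since $\cK$ is compact,
\begin{equation}\label{eq:usc}
\partial G(s,\mu)=\{\varphi^*\}\quad\Longrightarrow\quad\|\varphi^i-\varphi^*\|_{\kappa,m+1}\to0 .
\end{equation}

\emph{Step 4: a one-step inequality.} Fix $w\in\Uad$. For $0<s<t\le T$ and $\mu\in\cM$, put
\[
R_{s,t}(\mu)=\EE_s\Big[\int_s^t\ip{\mu S^w_{s,r}}{f^w_r}dr+G(t,\mu S^w_{s,t})\Big]-G(s,\mu).
\]
We show that, for every history up to $s$,
\begin{equation}\label{eq:R}
R_{s,t}(\mu)\ge-Ch\|\mu\|,\qquad\text{and}\qquad\liminf_{t\downarrow s}\frac{R_{s,t}(\mu)}{h}\ge0\ \text{ if $\partial G(s,\mu)$ is a singleton.}
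\end{equation}
By homogeneity we may take $\mu\in\cP$, so that $\|\mu\|\ge1$. The history enters $R_{s,t}$ only through $w$. Substituting the given history into $w$, we may assume that after time $s$ the control $w$ depends only on the points after $s$. Then $R_{s,t}$ is deterministic, and we may compute it along any history.

Given $t$, Lemma~\ref{lem:support} and Fubini's theorem provide a history $\bar y$ up to $s$ with the following properties:
\begin{itemize}
\item $\pi:=\Pi_s(\bar y)$ satisfies $\|\pi-\mu\|\le h^2$, and $v_s(\bar y)\in\partial G(s,\pi)$;
\item for almost every continuation of $\bar y$, \eqref{eq:super} holds at time $t$, and the equality in \eqref{eq:M} holds at almost every $r\in(s,t)$.
\end{itemize}
By \eqref{eq:E1} and \eqref{eq:Lip}, $|R_{s,t}(\mu)-R_{s,t}(\pi)|\le Ch^2$. Formula \eqref{eq:incr} at $\bar y$ gives
\begin{equation}\label{eq:split}
R_{s,t}(\pi)=\EE_s\int_s^t\ip{\pi S^w_{s,r}}{\Delta_r(w_r)}dr+\EE_s\big[G(t,\pi S^w_{s,t})-\ip{\pi S^w_{s,t}}{v_t}\big].
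\end{equation}
The measure $\pi S^u_{s,r}$ is a positive multiple of $\Pi_r$, so $\ip{\pi S^u_{s,r}}{\Delta_r(w_r)}\ge0$ by \eqref{eq:M}. By \eqref{eq:E2}, the first term of \eqref{eq:split} is thus at least $-h\,\omega(h)\|\mu\|$.

For the second term, take $\varphi\in\partial G(t,\pi S^w_{s,t})$. Since $v_t\in\partial G(t,\pi S^u_{s,t})$, we have $\ip{\pi S^u_{s,t}}{\varphi-v_t}\ge0$. Hence, by \eqref{eq:E3},
\begin{align*}
G(t,\pi S^w_{s,t})-\ip{\pi S^w_{s,t}}{v_t}&=\ip{\pi S^w_{s,t}}{\varphi-v_t}\\
&\ge\ip{\pi S^w_{s,t}-\pi S^u_{s,t}}{\varphi-v_t}\ge-\Theta_{s,t}\,h\,\|\mu\|\,\|\varphi-v_t\|_{\kappa,m+1}.
\end{align*}
On $\{n_{s,t}\ge1\}$, bound the last norm by the diameter of $\cK$ and use \eqref{eq:Theta}. The event $\{n_{s,t}=0\}$ is a single continuation up to time $t$, and it has positive probability. Let $\varphi^\circ$ and $v^\circ$ be the values of $\varphi$ and $v_t$ on it. We obtain
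\[
R_{s,t}(\mu)\ge-Ch\|\mu\|\big(\omega(h)+\|\varphi^\circ-v^\circ\|_{\kappa,m+1}\big),
\]
which proves the first part of \eqref{eq:R}.

On $\{n_{s,t}=0\}$, Lemma~\ref{lem:kernel}(2) shows that $\pi S^w_{s,t}$ and $\pi S^u_{s,t}$ both tend to $\mu$ as $t\downarrow s$, uniformly over test functions in $\cK$. If $\partial G(s,\mu)$ is a singleton, then $\varphi^\circ$ and $v^\circ$ have the same limit by \eqref{eq:usc}. This proves the second part.

\emph{Step 5: comparison with $w$.} The set $\partial G(s,\rho^w_s)$ need not be a singleton, so we add a small random source of mass. Let $(r_j,z_j)_{j\ge1}$ enumerate the rational points of $[0,T]\times\RR^d$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and independent of $Y$. For $\ep\in(0,1)$, define
\[
\mu^j_t=2^{-j}(1+|z_j|)^{-q}\int_{r_j\wedge t}^t\delta_{z_j}S^w_{r,t}\,dr,\qquad
\tilde\rho_t=\rho^w_t+\ep\sum_j\xi_j\mu^j_t .
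\]
By \eqref{eq:E1},
\begin{equation}\label{eq:pert}
\|\tilde\rho_t-\tilde\rho_sS^w_{s,t}\|\le\ep h\,\Theta_{s,t},\qquad\EE\|\tilde\rho_t-\rho^w_t\|\le C\ep .
\end{equation}

Fix $s\in(0,T)$ and a path with no point at time $s$. The quantity $G(s,\tilde\rho_s)$ is concave in each $\xi_j$, so for almost every $\xi$ all its partial derivatives exist. At such a $\xi$, every $\varphi\in\partial G(s,\tilde\rho_s)$ satisfies $\ep\ip{\mu^j_s}{\varphi}=\partial_{\xi_j}G(s,\tilde\rho_s)$ for all $j$. Any two elements $\varphi,\varphi'$ of this set therefore satisfy
\[
\frac1{s-r}\int_r^sS^w_{r',s}(\varphi-\varphi')(z)\,dr'=0\qquad\text{for all rational $z$ and rational $r\in[0,s)$.}
\]
Letting $r\uparrow s$ and using Lemma~\ref{lem:kernel}(2) gives $\varphi=\varphi'$. Thus, for each $s$, the set $\partial G(s,\tilde\rho_s)$ is almost surely a singleton.

Now let
\[
F(t)=\EE\Big[G(t,\tilde\rho_t)+\int_0^t\ip{\rho^w_r}{f^w_r}dr\Big],\qquad t\in(0,T].
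\]
By \eqref{eq:Lip} and \eqref{eq:pert},
\[
\big|F(t)-F(s)-\EE R_{s,t}(\tilde\rho_s)\big|\le C\ep h .
\]
Since $|R_{s,t}(\mu)|\le\omega(h)\|\mu\|$ by \eqref{eq:E2} and \eqref{eq:time}, the function $F$ is continuous. By \eqref{eq:R} and Fatou's lemma, its lower right Dini derivative is at least $-C\ep$ at every $s\in(0,T)$. Hence $F(T)\ge F(s)-C\ep$. Letting $\ep\to0$ yields
\[
J(w)\ge\EE\,G(s,\rho^w_s)-Cs .
\]
Finally, $\EE\,G(s,\rho^w_s)\ge\EE\,G(s,\rho_s)-Cs$ by \eqref{eq:E3} and \eqref{eq:Lip}. Moreover, $\EE\,G(s,\rho_s)=\EE\ip{\rho_s}{v_s}\ge J(u)-Cs$ by \eqref{eq:super} and \eqref{eq:incr}. Letting $s\downarrow0$ gives $J(w)\ge J(u)$.
\end{proof}

\begin{remark}
Suppose that the hypotheses of \citet{xy} hold in addition to Assumption~\ref{A1}, and let $u$ be an interior control. By \eqref{eq:incr}, the derivative of $J$ at $u$ in a bounded predictable direction $u'$ is $\EE\int_0^T\ip{\rho_t}{\partial_aH_t(u_t)}u'_t\,dt$. Their duality argument computes the same derivative, so their conditional Hamiltonian derivative equals $\ip{\rho_t}{\partial_aH_t(u_t)}$. Their conclusion is thus the first-order condition for the minimum in \eqref{eq:M}.

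The two sets of hypotheses are not nested. Theorem~\ref{th:main} needs no convexity, interiority, regularity in the control or uniform lower bound on the intensities. On the other hand, Assumption~\ref{A1} requires bounds and moduli of continuity that are uniform in $(t,a)$, jump moments of all orders, and a second derivative in $x$ when the noise is controlled.
\end{remark}

\section{Illustrations}

\subsection{A linear-quadratic model}

Consider the trading model of \citet[Section~4]{xy}, with a compact interval $\UU$ and Gaussian jump sizes:
\[
dX_t=\big[\vartheta(\bar X-X_t)-\varrho u_t\big]dt+\sigma\,dW_t+\int_\RR\zeta\,\tilde N(d\zeta,dt),\qquad
\Phi(x)=x^2-k_1x,\qquad f=k_2a^2,
\]
where $k_2>0$. For $n\ge2$ distinct price levels $z_k$, their intensities are $\lambda_k=\Lambda p_k$ with $\Lambda>0$ constant and
\[
p_k(x)=(1-\ep)\frac{e^{-\beta(z_k-x)^2}}{\sum_je^{-\beta(z_j-x)^2}}+\frac{\ep}{n},\qquad\beta>0,\quad0\le\ep<1 .
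\]
Assumption~\ref{A1} holds with $\kappa=1$ and $m=2$, and Assumption~\ref{A2} holds by Remark~\ref{rem:id}. The derivative of $\sum_kz_kp_k(x)$ is $2\beta(1-\ep)$ times the variance of the levels under the softmax weights. It is positive, so \eqref{eq:id} holds.

Condition \eqref{eq:M} becomes
\[
u_t=\operatorname{Proj}_{\UU}\Big(\frac{\varrho}{2k_2}\ip{\Pi_t}{\partial_xv_t}\Big),
\]
which is the constrained form of the fixed-point equation that they solve numerically. By Theorem~\ref{th:main}, a fixed point is globally optimal exactly when it satisfies \eqref{eq:C} for histories with nearby filters. The two-point jump law in their simulations does not satisfy Assumption~\ref{A2}, and for that law we obtain only necessity.

\subsection{None of the conditions can be omitted}\label{sub:example}

Let $T=1$ and $\UU=\RR$. Let $Q$ be a compound Poisson process with rate one and standard normal jumps. Choose $g\in C_c^\infty(\RR)$ with $0\le g\le1$, $g(0)>0$ and $g'(0)=6$. Set $\phi_t(x)=(1-t)^3g(x/(1-t))$ for $t<1$, and $\phi_1=0$. Consider
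\[
X_t=9\int_0^t\sin^2u_r\,dr+Q_t,\qquad\lambda_{1,2}(x)=\tfrac12\pm\tfrac14\tanh x,\qquad f(t,x,a)=\phi_t(x)\cos^2a,\qquad\Phi=0 .
\]
This model satisfies Assumptions~\ref{A1}--\ref{A3}, as well as the hypotheses of \citet{xy}. The minimal cost is zero, and the constant control $\pi/2$ attains it.

\paragraph{The minimum condition is not sufficient.}
Let $u_t=0$ up to the first observation and $u_t=\pi/2$ afterwards. Because $\lambda_1+\lambda_2=1$, the first observation time under $\PP^u$ is exponential with rate one and independent of $Q$. Hence $J(u)=\int_0^1e^{-r}\EE\phi_r(Q_r)\,dr>0$, and $u$ is not optimal.

After the first observation we have $v_t=0$, and \eqref{eq:M} is clear. Before it, $\Pi_t$ is the law of $Q_t$, and
\[
v_t(x)=\int_t^1e^{-(r-t)}\EE\phi_r(x+Q_r-Q_t)\,dr .
\]
Therefore
\begin{equation}\label{eq:ex}
\ip{\Pi_t}{\Delta_t(a)}=\sin^2a\,\Big[9\int_t^1e^{-(r-t)}\EE\phi_r'(Q_r)\,dr-\EE\phi_t(Q_t)\Big].
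\end{equation}
The law of $Q_r$ is $e^{-r}\delta_0+q_r(x)dx$, where $q_r$ is a sub-probability mixture of normal densities with variances at least one. Thus $\int|q_r'|\le1$, and integration by parts gives
\[
\EE\phi_r'(Q_r)\ge6e^{-1}(1-r)^2-(1-r)^3\ge(1-r)^2 .
\]
The bracket in \eqref{eq:ex} is therefore at least $(3/e-1)(1-t)^3\ge0$. So $u$ satisfies \eqref{eq:M}. It also satisfies the stationarity condition of \citet{xy}, since $\partial_ab$ and $\partial_af$ vanish at $0$ and $\pi/2$. By Theorem~\ref{th:main}, it is excluded by \eqref{eq:C}.

\paragraph{The consistency inequality is not sufficient.}
The control $u\equiv0$ has positive cost. Its adjoint field is deterministic, so \eqref{eq:C} holds with equality.

\paragraph{Assumptions~\ref{A2} and~\ref{A3} are both needed.}
Keep $u\equiv0$, and change the model in one of two ways. Taking $\lambda_1=\lambda_2=\frac12$ violates only Assumption~\ref{A3}, and taking $Q=0$ violates only Assumption~\ref{A2}. In both cases \eqref{eq:C} holds and $\Pi_t$ is the law of $Q_t$. Formula \eqref{eq:ex} holds without the factor $e^{-(r-t)}$, and still $\EE\phi_r'(Q_r)\ge(1-r)^2$. Thus statement (b) of Theorem~\ref{th:main} is true, although $u$ is not optimal.

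\section{Conclusion}

We have given a necessary and sufficient form of the maximum principle for jump-diffusions observed through counting processes. When the intensities identify the state and the hidden jumps reach every region, the filter of any single control comes arbitrarily close to every probability law. The minimum condition and local consistency of the adjoint field then imply global optimality. Our argument does not cover coefficients that are unbounded in the control or jumps of bounded range, and we leave these cases open.

\appendix
\section{Proofs of the technical lemmas of Section 3}

\noindent\textbf{Proof of Lemma~\ref{lem:kernel}.}

\emph{Part (1).} Multiplication by $\lambda_k(r,\cdot)$ is bounded on $C^j_p$ and preserves regular families, uniformly in $r$. By \eqref{eq:S}, it remains to treat $P^c_{s,t}$.

We use the standard differentiability of solutions with respect to the initial point \citep[see][]{gihman,kunita}. Under Assumption~\ref{A1}, the map $x\mapsto(X^{s,x}_t,Z_t)$ is $\kappa$ times continuously differentiable into $L^{p'}(\QQ)$ for every finite $p'$. Its derivatives solve the linear equations obtained by formal differentiation, and their moments are bounded uniformly in $(c,s,t,x)$. These facts follow from the Burkholder--Davis--Gundy, Kunita and Gronwall inequalities applied to difference quotients, since the differentiated coefficients are bounded by a constant or by $\ell(\zeta)$. As $Z$ is bounded, differentiating $\EE[e^{Z_t}\varphi(X^{s,x}_t)]$ and using \eqref{eq:mom} gives the norm bound.

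For equicontinuity, let $x_i\to x$, and let $c_i,s_i,t_i$ and $\varphi_i$ in the given family be arbitrary. The solutions with control $c_i$ starting from $(s_i,x_i)$ and $(s_i,x)$ have bounded moments, and their difference tends to zero in every $L^{p'}$. By Assumption~\ref{A1}(3), the differences of the differentiated coefficients along these two solutions tend to zero in probability, for each time and each $\zeta$. They are bounded by a constant or by $2\ell(\zeta)$. Dominated convergence and the same three inequalities show that the differences of the derivative processes tend to zero in every $L^{p'}$. The equicontinuity of $D^\kappa\varphi_i$ and uniform integrability now give
\[
D^\kappa P^{c_i}_{s_i,t_i}\varphi_i(x_i)-D^\kappa P^{c_i}_{s_i,t_i}\varphi_i(x)\to0 .
\]

\emph{Part (2).} On bounded sets of $x$, the convergence is uniform by \eqref{eq:mom}, equicontinuity and $|Z_t|\le C(t-s)$. For large $|x|$, use $|P^c_{s,t}\varphi-\varphi|\le C(1+|x|)^p$ and the additional power in the weight.

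\emph{Part (3).} Put $A^a_t=\mathcal L^a_t+\sum_k(1-\lambda_k(t,\cdot))$. For $\varphi\in C^2_p$, the integrand of the jump term is
\[
\int_0^1(1-\theta)\,\eta^\top D^2\varphi(x+\theta\eta)\,\eta\,d\theta .
\]
It is bounded by $\|\varphi\|_{2,p}\,\ell^2(1+\ell)^p(1+|x|)^{p+2}$. The coefficients are Lipschitz in $x$, uniformly in $(t,a)$. Hence, for either value of $\kappa$, the operators $\mathcal L^a_t$ and $A^a_t$ are uniformly bounded from $C^2_p$ to $C^0_{p+2}$, and by dominated convergence they preserve regular families. The corresponding statement for $b\cdot D$ on $C^1_p$ is immediate. It\^o's formula and \eqref{eq:mom} give
\begin{equation}\label{eq:dynkin}
P^c_{s,t}\varphi-\varphi=\int_s^tP^c_{s,r}A^{c_r}_r\varphi\,dr,\qquad\varphi\in C^2_p .
\end{equation}

The multiplications in \eqref{eq:S} do not depend on the control. By telescoping, it is therefore enough to prove \eqref{eq:duhamel} for two kernels $P=P^c$ and $P'=P^{c'}$.

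First let $\kappa=2$, and put $g_r=P_{r,t}\varphi$. By part~(1), these functions form a regular family in $C^2_p$. By part~(2) and relative compactness, $r\mapsto g_r$ is continuous in $C^2_{p+1}$. For a partition $(r_i)$ of $[s,t]$, telescoping and \eqref{eq:dynkin} give
\[
P'_{s,t}\varphi-P_{s,t}\varphi=\sum_i\int_{r_i}^{r_{i+1}}P'_{s,r_i}\big(P'_{r_i,r}A^{c'_r}_r-P_{r_i,r}A^{c_r}_r\big)g_{r_{i+1}}\,dr .
\]
By part~(2), replacing $P_{r_i,r}$ by $P'_{r_i,r}$ causes an error that vanishes with the mesh. The integrand then becomes $P'_{s,r}(L^{c'_r}_r-L^{c_r}_r)g_{r_{i+1}}$. Letting the mesh tend to zero proves the formula.

Now let $\kappa=1$. Mollify $b,\sigma,\eta,\lambda_k$ and $\varphi$ in $x$ at scale $\ep\le1$. The case just proved applies to the mollified data. Their noise coefficients still do not depend on the control, so
\[
(P^{c',\ep}_{s,t}-P^{c,\ep}_{s,t})\varphi^\ep=\int_s^tP^{c',\ep}_{s,r}\Big[\big(b^\ep(r,\cdot,c'_r)-b^\ep(r,\cdot,c_r)\big)\cdot DP^{c,\ep}_{r,t}\varphi^\ep\Big]dr .
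\]
The mollified coefficients differ from the original ones by at most $C\ep$, or by $\ep\ell(\zeta)$ for the jump coefficient. The solutions therefore converge in every $L^{p'}$. The mollified data also satisfy Assumption~\ref{A1} with $\kappa=1$, uniformly in $\ep$. By the proof of part~(1), the functions $P^{c,\ep}_{r,t}\varphi^\ep$ form a regular family in $C^1_p$. They converge pointwise, and hence in $C^1_{p+1}$, to $P^c_{r,t}\varphi$. Dominated convergence gives \eqref{eq:duhamel}.

\emph{Part (4).} Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on a smaller ball. Since $\chi$ vanishes near $x$, Assumption~\ref{A2} gives $c_1>0$ such that
\[
A^a_r\chi(x)=\int_{\mathcal E}\chi\big(x+\eta(r,x,a,\zeta)\big)\nu(d\zeta)\ge c_1\qquad\text{for all }r,a .
\]
The functions $A^a_r\chi$ form a regular family in $C^0_2$. By \eqref{eq:dynkin} and part~(2), $P^c_{s,t}\chi(x)\ge(t-s)(c_1-\omega(t-s))$, where $\omega$ depends on $x$ and $\chi$. The assertion follows for small $c_0$. \qed

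\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:adjoint}.}
Let $g_t=S^u_{t,T}\Phi+\int_t^TS^u_{t,r}f^u_r\,dr$, so that $v_t=\EE_tg_t$. By Lemma~\ref{lem:kernel}(1), $\|g_t\|_{\kappa,m}\le\Theta_{t,T}$. For each $n_0$, the functions $g_t$ with $n_{t,T}\le n_0$ form a regular family in $C^\kappa_m$, and so do their averages $\EE_t[g_t\mathbf 1_{\{n_{t,T}\le n_0\}}]$. The remaining part of $v_t$ has norm at most $\EE[\Theta_{0,T}\mathbf 1_{\{n_{0,T}>n_0\}}]$, which tends to zero as $n_0\to\infty$. The family of all $v_t(y)$ is therefore regular. The assertion about $\mathcal G$ follows from Lemma~\ref{lem:kernel}(3) and the boundedness of $\cK$ and of the functions $f(t,\cdot,a)$ in $C^1_m$.

For $r\le t$ we have $g_r=S^u_{r,t}g_t+\int_r^tS^u_{r,r'}f^u_{r'}\,dr'$. On each observation path, apply \eqref{eq:duhamel} to $g_t$ and to each $f^u_{r'}$, and interchange the time integrals. This gives
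\[
\int_s^tS^w_{s,r}f^w_r\,dr+S^w_{s,t}g_t-g_s=\int_s^tS^w_{s,r}\Big[\big(L^{w_r}_r-L^{u_r}_r\big)g_r+f^w_r-f^u_r\Big]dr .
\]
Now apply $\EE_s$. The quantities $S^w_{s,r}$, $w_r$ and $u_r$ depend only on the points up to time $r$, and $\EE_s=\EE_s\EE_r$. The bound on $g_r$ allows us to move $\EE_r$ through the kernels and the derivatives. We may therefore replace $g_r$ by $v_r$ for each $r\in[s,t]$, which proves \eqref{eq:incr}. \qed

\end{document}
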